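\documentclass[11pt, leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand\vep{\varepsilon}
\newcommand\mcH{{\mathcal H}}
\newcommand\mcS{{\mathcal S}}
\newcommand\mbR{{\mathbb R}}
\newcommand\bA{{\bf A}}
\newcommand\bP{{\bf P}}
\newcommand\bQ{{\bf Q}}
\newcommand\bX{{\bf X}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}
\title{A Short Proof of the Oracle Property for\\ Adaptive Function-on-Scalar Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The adaptive function-on-scalar lasso, AFSL, selects scalar predictors for an outcome with values in a separable Hilbert space. Fan and Reimherr stated a functional oracle property for it, with a proof that combines subdifferential calculus and an imported convergence rate for the initial estimator. A short, self-contained proof is given under the same rate conditions. It rests on one comparison: projecting the fitted values onto the span of the true predictors lowers the objective. No subgradients are used, and the initial estimator is analyzed in full. The choice of norm in the irrepresentable condition turns out to matter. With the $\ell_\infty$ operator norm that is usual in lasso theory, the theorem is proved. With the spectral norm it is shown to be false, and to become true under the restricted eigenvalue condition on which the original argument relies.
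\end{abstract}

\section{Introduction}

Longitudinal and imaging studies often record a curve or a surface for each subject, together with far more scalar covariates than there are subjects. A selection procedure for such data has the \textit{oracle property} if it finds the relevant covariates and estimates their effects as well as if they had been known in advance. In this paper we give an elementary proof of this property for the \textit{adaptive function-on-scalar lasso}, AFSL.

\citet{BRS} introduced the function-on-scalar lasso, FSL, and derived its convergence rates. Following \citet{Zou}, \citet{FR} defined AFSL by reweighting the penalty with the FSL estimate. Their main result, Theorem 2, is that AFSL recovers the support and lies within $o_P(N^{-1/2})$ of the oracle estimate. (Numbered results are cited from arXiv versions where these exist.) The argument is modeled on \citet{HMZ}. It computes a subdifferential over the Hilbert space, solves the optimality conditions, and controls four events. For this it uses a Taylor expansion of the weights, along with a concentration inequality and the FSL rate quoted from \citet{BRS}. The other proofs of this kind that we know also pass through optimality conditions. They include \citet{ZGB} for scalar outcomes, \citet{WH} for groups, and \citet{MR} for a functional elastic net that contains AFSL.

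We work with values of the objective instead. Given a minimizer, we replace each null predictor by its regression on the true predictors, and we check that this would lower the objective if any null predictor were in use. \citet{T04} used such a substitution for noiseless basis pursuit. For scalar outcomes and equal weights, the sufficient condition that we reach is essentially that of \citet{T06}, who proved it with subgradients. Its noiseless weighted form is the weighted irrepresentable condition of \citet{GBZ}, and the same projection appears in the KKT argument of \citet[Section 6]{GB}. The plan of inserting a uniform error bound for the first stage into such a condition is that of \citet{ZGB}.

We make three contributions. (1) We show that the substitution handles noise, weights and Hilbert space outcomes at once, using only the Pythagorean theorem and the triangle and Cauchy--Schwarz inequalities. (2) We deduce both parts of the oracle theorem, with all of its rates and without quoting any result about the lasso. Under the irrepresentable condition the proof is a union bound and Markov's inequality, followed by two applications of the same comparison. (3) We settle how the design hypothesis must be read. \citet{FR} bound an ``operator norm''. In the works they cite this is the $\ell_\infty$ operator norm, and we prove their theorem in that reading. Their appendix takes it to be the spectral norm. In that reading the theorem is false, so no proof can exist. We prove it instead under the restricted eigenvalue condition that their argument uses.

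Section 2 fixes notation. Section 3 contains the deterministic comparison and the counterexample, Section 4 states the oracle property, and Section 5 concludes. The proofs are in the Appendix.

\section{Background}

Let $\mcH$ be a real separable Hilbert space. For $v\in\mcH^k$ put $\|v\|^2=\sum_i\|v_i\|^2$ and $\|v\|_1=\sum_i\|v_i\|$. For real vectors we write $|\cdot|$ and $|\cdot|_1$. Real matrices act on $\mcH^k$ by the usual formula. Expanding in an orthonormal basis of $\mcH$ shows that orthogonal projections remain orthogonal projections and that eigenvalue bounds on quadratic forms carry over.

The model is
\[
Y=\bX\beta^\star+\vep,\qquad Y,\vep\in\mcH^N,\quad \beta^\star\in\mcH^I,
\]
where $\bX$ has columns $x_1,\dots,x_I\in\mbR^N$ and $I\ge2$. Let $\mcS=\{i:\beta_i^\star\ne0\}$ have $I_0\geq 1$ elements, and let $b_N=\min_{i\in\mcS}\|\beta_i^\star\|$. The columns in $\mcS$ form $\bX_1$ and the others form $\bX_2$. Put $\hat\Sigma_{11}=N^{-1}\bX_1^\top\bX_1$, which is always assumed invertible, and $\hat\Sigma_{21}=N^{-1}\bX_2^\top\bX_1$.

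Let $\bP$ and $\bQ$ be the orthogonal projections onto the column space of $\bX_1$ and onto its orthogonal complement. The rows $a_j$ of $\bA=\hat\Sigma_{21}\hat\Sigma_{11}^{-1}$ are the coefficients for regressing the null predictors on the true ones:
\begin{equation}\label{e:reg}
\bP x_j=\sum_{i\in\mcS}a_{ji}x_i,\qquad j\notin\mcS .
\end{equation}
The \textit{oracle estimate} $\hat\beta_O$ equals $(\bX_1^\top\bX_1)^{-1}\bX_1^\top Y$ on $\mcS$ and zero elsewhere. Thus $\bX\hat\beta_O=\bP Y$, and its residual is $\bQ Y=\bQ\vep$.

\section{Adaptive Function-on-Scalar Regression}

For penalties $p_i\in(0,\infty]$, and with $\infty\cdot0=0$, define
\[
L_p(\beta)=\frac12\|Y-\bX\beta\|^2+\sum_{i=1}^Ip_i\|\beta_i\|.
\]
Projecting every $\beta_i$ onto the span of $Y_1,\dots,Y_N$ does not increase $L_p$, so minimizers exist by finite-dimensional compactness. They need not be unique. An FSL estimate $\tilde\beta$ is any minimizer with $p_i=\mu$ for all $i$. An AFSL estimate $\hat\beta$ is any minimizer with $p_i=\lambda/\|\tilde\beta_i\|$. The following deterministic result applies to both.

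\begin{theorem}\label{t:det}
Suppose that $\sigma_{\min}(\hat\Sigma_{11})\ge1/\tau$, that $p_\mcS=(p_i)_{i\in\mcS}$ has finite entries, and that
\begin{equation}\label{e:cond}
p_j>\|x_j^\top\bQ Y\|+\sum_{i\in\mcS}|a_{ji}|\,p_i\qquad\text{for all }j\notin\mcS.
\end{equation}
Then every minimizer $\beta$ of $L_p$ vanishes off $\mcS$ and satisfies
\[
\|\beta-\hat\beta_O\|\le 2\tau|p_\mcS|/N.
\]
\end{theorem}

Condition \eqref{e:cond} says that a null predictor costs more than it can gain by fitting the oracle residual and by standing in for true predictors. With equal penalties, the second gain is governed by the absolute row sums of $\bA$. The spectral norm of $\bA$ cannot take their place, as we now show.

\begin{example}[Collinear Design]\label{x:counter}
Let $\mcH=\mbR$, $I=3$ and $\beta^\star=(1,1,0)$, with independent standard normal errors. Choose centered columns with
\[
|x_1|^2=|x_2|^2=N,\qquad x_1^\top x_2=N/8,\qquad x_3=\tfrac23(x_1+x_2).
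\]
Then $|x_3|^2=N$, the eigenvalues of $\hat\Sigma_{11}$ are $7/8$ and $9/8$, and $\bA=(2/3,\,2/3)$ has spectral norm $\sqrt8/3<1$. With probability tending to one, $\hat\beta_{O,1}$ and $\hat\beta_{O,2}$ are positive. We claim that then $\tilde\beta_1\tilde\beta_2=0$, whatever the value of $\mu>0$.

Put $g_i=x_i^\top(Y-\bX\tilde\beta)$, so that $g_3=\frac23(g_1+g_2)$. Minimality in the $i$th coordinate gives $|g_i|\le\mu$, with $g_i=\mu\sign(\tilde\beta_i)$ if $\tilde\beta_i\ne0$. If $\tilde\beta_1\tilde\beta_2>0$, then $|g_3|=4\mu/3$, which is impossible. If $\tilde\beta_1>0>\tilde\beta_2$, then $g_3=0$ and hence $\tilde\beta_3=0$. It follows that
\[
N\hat\Sigma_{11}(\hat\beta_O-\tilde\beta)_\mcS=(\mu,-\mu)^\top,
\qquad\text{so}\qquad
\tilde\beta_2=\hat\beta_{O,2}+\frac{8\mu}{7N}>0,
\]
a contradiction. The remaining case is symmetric.

So FSL discards a true predictor, and AFSL gives that predictor an infinite penalty. For all choices of $\mu$ and $\lambda$, the probability that AFSL has the correct support tends to zero. \qed
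\end{example}

\section{Oracle Property}

The design, $\beta^\star$, $I$, $I_0$, $\lambda$ and $\mu$ may all depend on $N$. We write $s_N\ll t_N$ when $s_N/t_N\to0$.

\begin{assumption}\label{a:model}
The design is deterministic, with $|x_i|^2\le N$ for all $i$. The errors $\vep_1,\dots,\vep_N$ are independent centered Gaussian elements of $\mcH$ with a fixed covariance operator $C$.
\end{assumption}

\begin{assumption}\label{a:tech}
The following hold, where $\tau$, $\phi$ and $\alpha$ do not depend on $N$.
\begin{enumerate}
\item {\bf Minimum Signal:} $b_N^2\gg I_0^2\log(I)/N$.
\item {\bf Tuning Parameter:} $I_0^{1/2}\log(I)\ll\lambda\ll Nb_N^2/I_0^{1/2}$.
\item {\bf Design Matrix:} The eigenvalues of $\hat\Sigma_{11}$ lie in $[1/\tau,\tau]$.
\item At least one of the following two conditions is met.
\begin{enumerate}
\item {\bf Irrepresentable Condition:}
\[
\|\bA\|_{\infty\to\infty}=\max_{j\notin\mcS}|a_j|_1\le\phi<1 .
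\]
\item {\bf Restricted Eigenvalue Condition:} For some $\alpha>0$,
\[
|\bX w|^2\ge\alpha N|w|^2\quad\text{for all } w\in\mbR^I\text{ with }|w_{\mcS^c}|_1\le3|w_\mcS|_1 .
\]
\end{enumerate}
\end{enumerate}
\end{assumption}

\begin{assumption}\label{a:tech2}
$\lambda\ll\sqrt N\,b_N/I_0^{1/2}$.
\end{assumption}

With alternative (a), these are the assumptions of \citet{FR}, their operator norm being read as in \citet{ZY} and \citet{GB}. If it is read as the spectral norm, then Example \ref{x:counter} with $\lambda=N^{1/4}$ meets every assumption and violates the conclusion. The step that fails is their Lemma 1, which asserts that the assumptions imply (b) for every index set of size at most $I_0$. In the example, $w=(1,1,-3/2)$ violates (b). Alternative (b) therefore covers every design for which that step is valid, and it needs no bound on $\bA$.

The original statement does not specify the tuning parameter $\mu$ of FSL. Its proof relies on \citet{BRS}, who take $\mu$ of order $\sqrt{N\log(I)}$, and we do likewise. If $I\to\infty$, put $\ell=\log(I)$. Otherwise, let $\ell\ge\log(I)$ tend to infinity so slowly that Assumptions \ref{a:tech}.1 and \ref{a:tech}.2 still hold with $\ell$ in place of $\log(I)$. This is possible because those assumptions are strict in order. We require that
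\begin{equation}\label{e:mu}
\mu=O(\sqrt{N\ell})\qquad\text{and}\qquad I\cdot P\big(\sqrt N\|\vep_1\|\ge\mu/c\big)\to0,
\end{equation}
where $c=1/(1-\phi)$ under (a) and $c=2$ under (b). By Lemma \ref{l:tail}, one valid choice is $\mu=3c\sigma\sqrt{N\ell}$, for any fixed $\sigma>0$ with $\sigma^2\ge\tr(C)$.

We can now state the oracle property. The symbol $\overset{s}{=}$ denotes equality of supports.

\begin{theorem}[Functional Oracle Property]\label{t:oracle}
Let $\tilde\beta$ be any FSL estimate with $\mu$ as in \eqref{e:mu}, and let $\hat\beta$ be any AFSL estimate built from it.
\begin{enumerate}
\item Under Assumptions \ref{a:model} and \ref{a:tech}, $P(\hat\beta\overset{s}{=}\beta^\star)\to1$.
\item Under Assumptions \ref{a:model}, \ref{a:tech} and \ref{a:tech2}, $\sqrt N\|\hat\beta-\hat\beta_O\|=o_P(1)$.
\end{enumerate}
\end{theorem}

The proof also shows where each hypothesis is needed.

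\begin{corollary}\label{c:weak}
Theorem \ref{t:oracle} remains true after either of the following changes.
\begin{enumerate}
\item Assumption \ref{a:tech}.4 is dropped, and $\tilde\beta$ is any estimator with
\[
\max_{1\le i\le I}\|\tilde\beta_i-\beta_i^\star\|=O_P\big(\sqrt{I_0\log(I)/N}\big).
\]
\item Alternative (a) holds, the lower bound on $\lambda$ is reduced to $\lambda>0$, and the signal condition is weakened to $b_N^2\gg I_0\log(I)/N$.
\end{enumerate}
\end{corollary}

\section{Conclusion and Future Work}

The oracle property of AFSL follows from comparing a minimizer with two explicit competitors, its projection onto the true predictors and the oracle estimate. The directions $\hat\beta_i/\|\hat\beta_i\|$, which replace signs in the optimality conditions and depend on the unknown solution, never appear. Gaussianity of the errors enters only through the bound on the noise, so other error distributions call for changes only in that bound and in the resulting rates. We have not treated tuning by BIC or cross-validation. It would also be useful to know whether the same comparison shortens the theory for penalties that impose smoothness.

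\appendix
\section{Proofs}

We first prove Theorem \ref{t:det}, then two short lemmas, and then Theorem \ref{t:oracle}.

\subsection{Proof of Theorem \ref{t:det}}

Let $\beta$ be a minimizer, so that $L_p(\beta)\le L_p(0)<\infty$. Define
\[
\gamma_i=\beta_i+\sum_{j\notin\mcS}a_{ji}\beta_j\quad(i\in\mcS),\qquad\gamma_j=0\quad(j\notin\mcS).
\]
By \eqref{e:reg} we have $\bX\gamma=\bP\bX\beta$. The residuals of $\gamma$ and $\beta$ therefore have the same image under $\bP$, and
\begin{align*}
\tfrac12\|Y-\bX\gamma\|^2-\tfrac12\|Y-\bX\beta\|^2
&=\tfrac12\|\bQ Y\|^2-\tfrac12\|\bQ Y-\bQ\bX\beta\|^2\\
&\le\langle\bQ Y,\bX\beta\rangle=\sum_{j\notin\mcS}\langle x_j^\top\bQ Y,\beta_j\rangle .
\end{align*}
Adding the penalties and applying the triangle inequality to each $\gamma_i$ gives
\[
0\le L_p(\gamma)-L_p(\beta)\le\sum_{j\notin\mcS}\Big(\|x_j^\top\bQ Y\|+\sum_{i\in\mcS}|a_{ji}|p_i-p_j\Big)\|\beta_j\|.
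\]
Every bracket is negative by \eqref{e:cond}, so $\beta$ vanishes off $\mcS$.

Now $v=\beta-\hat\beta_O$ is supported on $\mcS$, and $Y-\bX\beta=\bQ Y-\bX v$ is an orthogonal decomposition. Hence $L_p(\beta)\le L_p(\hat\beta_O)$ yields
\[
\frac N{2\tau}\|v\|^2\le\frac12\|\bX v\|^2\le\sum_{i\in\mcS}p_i\big(\|\hat\beta_{O,i}\|-\|\beta_i\|\big)\le|p_\mcS|\,\|v\|,
\]
which is the stated bound. \qed

\subsection{Theorem \ref{t:oracle}: Preliminary}

The first lemma is standard. It serves only to exhibit a valid $\mu$.

\begin{lemma}\label{l:tail}
If $\sigma>0$ and $\sigma^2\ge\tr(C)$, then $\mu=3c\sigma\sqrt{N\ell}$ satisfies \eqref{e:mu}.
\end{lemma}
\begin{proof}
We may assume that $\sigma^2=\tr(C)>0$. In an eigenbasis of $C$, the variable $\|\vep_1\|^2/\sigma^2$ is a convex combination of squares of standard normals $\xi_k$. Jensen's inequality gives $E\exp(\|\vep_1\|^2/4\sigma^2)\le E\exp(\xi_1^2/4)=\sqrt2$. By Markov's inequality,
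\[
I\cdot P(\|\vep_1\|\ge3\sigma\sqrt\ell)\le\sqrt2\,e^{\ell-9\ell/4}\to0 .\qedhere
\]
\end{proof}

The second lemma is needed only for alternative (b). It carries that condition from $\mbR$ to $\mcH$ by averaging over random directions, an idea used for null space properties by \citet{LL}; see also \citet{FG}. \citet[Theorem 3]{BRS} prove a related transfer, starting from a lower bound assumed on all of $\mbR^I$.

\begin{lemma}\label{l:re}
Under Assumptions \ref{a:tech}.3 and \ref{a:tech}.4(b), there is a $\kappa=\kappa(\alpha,\tau)>0$ such that $\|\bX v\|^2\ge\kappa N\|v\|^2$ for all $v\in\mcH^I$ with $\|v_{\mcS^c}\|_1\le3\|v_\mcS\|_1$.
\end{lemma}
\begin{proof}
For $w\in\mbR^I$ put $q(w)=|\bX w|/\sqrt{\alpha N}$ and $f(w)=I_0^{-1/2}\big(|w_\mcS|_1-\frac13|w_{\mcS^c}|_1\big)$. With $k=\sqrt{\tau/\alpha}$, we claim that
\begin{equation}\label{e:lin}
|w|+kf(w)\le(1+k)\,q(w)\qquad\text{for all }w\in\mbR^I .
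\end{equation}
If $f(w)\ge0$, this follows from $f(w)\le|w|\le q(w)$. If $f(w)<0$, let $u$ be supported on $\mcS$, with $|u_i|=-f(w)/\sqrt{I_0}$ and $u_iw_i\ge0$ for $i\in\mcS$. Then $f(w+u)=0$ and $|u|=-f(w)$, so
\[
|w|\le|w+u|\le q(w+u)\le q(w)+k|u|=q(w)-kf(w).
\]
This proves \eqref{e:lin}.

Now let $w$ be a centered Gaussian vector with $E[w_iw_j]=\langle v_i,v_j\rangle$. Then $E|w_i|=\sqrt{2/\pi}\,\|v_i\|$, so $Ef(w)\ge0$. Jensen's inequality gives $E|w|\ge\sqrt{2/\pi}\,\|v\|$ and $E|\bX w|\le(E|\bX w|^2)^{1/2}=\|\bX v\|$. Taking expectations in \eqref{e:lin} proves the lemma with $\kappa=2\alpha/\{\pi(1+k)^2\}$.
\end{proof}

\subsection{Theorem \ref{t:oracle}: Proof}

Put $r=\sqrt{I_0\ell/N}$. Condition \eqref{e:mu} and Assumptions \ref{a:tech}.1 and \ref{a:tech}.2 give
\begin{equation}\label{e:rates}
\mu\sqrt{I_0}/N=O(r),\qquad r\sqrt{I_0}\ll b_N,\qquad r\mu=O(\sqrt{I_0}\,\ell)\ll\lambda .
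\end{equation}

\medskip
\noindent{\bf Step 1, the noise:}
Let $\Omega$ be the event that
\[
\max_j\|x_j^\top\vep\|<\mu/c,\qquad\max_j\|x_j^\top\bQ\vep\|<\mu/c,\qquad\|\hat\beta_O-\beta^\star\|\le r.
\]
For fixed $u\in\mbR^N$, the element $u^\top\vep$ has the law of $|u|\vep_1$. Since $|\bQ x_j|\le|x_j|\le\sqrt N$, a union bound and \eqref{e:mu} show that the first two inequalities hold with probability tending to one. So does the third, by Markov's inequality, because
\[
E\|\hat\beta_O-\beta^\star\|^2=\tr(C)\tr(\hat\Sigma_{11}^{-1})/N\le\tr(C)\,\tau I_0/N\ll r^2 .
\]
Thus $P(\Omega)\to1$. The rest of the argument is deterministic and takes place on $\Omega$, for large $N$.

\medskip
\noindent{\bf Step 2, the FSL estimate:}
We show that $\|\tilde\beta-\beta^\star\|\le Kr$ for a constant $K$.

Under (a), we have $\|x_j^\top\bQ Y\|+|a_j|_1\mu<(1-\phi)\mu+\phi\mu=\mu$, which is \eqref{e:cond} for $p_i=\mu$. By Theorem \ref{t:det}, $\tilde\beta$ vanishes off $\mcS$ and
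\[
\|\tilde\beta-\beta^\star\|\le2\tau\mu\sqrt{I_0}/N+r=O(r).
\]

Under (b), we use the basic inequality, as in \citet{BRT}. Put $v=\tilde\beta-\beta^\star$. Comparing the FSL objective at $\tilde\beta$ and at $\beta^\star$ gives
\[
\|\bX v\|^2\le2\langle\vep,\bX v\rangle+2\mu\big(\|v_\mcS\|_1-\|v_{\mcS^c}\|_1\big)\le\mu\big(3\|v_\mcS\|_1-\|v_{\mcS^c}\|_1\big).
\]
The right side is therefore nonnegative, and Lemma \ref{l:re} yields $\kappa N\|v\|^2\le3\mu\sqrt{I_0}\|v\|$. Hence $\|v\|=O(r)$.

\medskip
\noindent{\bf Step 3, the AFSL estimate:}
Let $p_i=\lambda/\|\tilde\beta_i\|$. Since $Kr\le b_N/2$, Step 2 gives
\[
|p_\mcS|\le2\lambda\sqrt{I_0}/b_N\qquad\text{and}\qquad p_j\ge\lambda/(Kr)\quad(j\notin\mcS).
\]
By \eqref{e:reg}, $|a_j|^2\le\tau|\bP x_j|^2/N\le\tau$. The right side of \eqref{e:cond} is thus at most
\[
\mu+\sqrt\tau\,|p_\mcS|\le\frac\lambda r\Big(\frac{r\mu}\lambda+\frac{2\sqrt\tau\,r\sqrt{I_0}}{b_N}\Big)=o\Big(\frac\lambda r\Big),
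\]
by \eqref{e:rates}. So \eqref{e:cond} holds. By Theorem \ref{t:det}, $\hat\beta$ vanishes off $\mcS$ and
\begin{equation}\label{e:final}
\|\hat\beta-\hat\beta_O\|\le\frac{4\tau\lambda\sqrt{I_0}}{Nb_N}.
\end{equation}
By Assumption \ref{a:tech}.2 this bound is $o(b_N)$. Hence $\|\hat\beta-\beta^\star\|\le o(b_N)+r<b_N$, and no $\hat\beta_i$ with $i\in\mcS$ is zero. This proves part 1. Under Assumption \ref{a:tech2} the bound is $o(N^{-1/2})$, which proves part 2. \qed

\medskip
\noindent{\bf Proof of Corollary \ref{c:weak}:}
For part 1, define $\Omega$ with $c=1$ and $\mu$ as in Lemma \ref{l:tail}. Step 3 uses nothing about $\tilde\beta$ except that $\max_i\|\tilde\beta_i-\beta_i^\star\|\le Kr$. For large $K$ this event has probability arbitrarily close to one, and the conclusions of Step 3, including \eqref{e:final}, do not involve $K$.

For part 2, choose $\ell$ according to the weakened assumptions. Step 2 gives $p_j=\infty$ for $j\notin\mcS$, so \eqref{e:cond} is automatic. The rest of Step 3 needs only $r\ll b_N$ and the upper bounds on $\lambda$. \qed

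\end{document}
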